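# Counting Balanced Clusters with Constant Update Time: A Cell-Probe Threshold at Eigen-Gap $m^{-1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Laenen and Sun showed that the number of clusters of a growing graph can be tracked with constant amortised update time and sublinear amortised query time, provided that the eigen-gap is constant. We ask how far such a guarantee can be pushed. We work in the cell-probe model and bound the expected cost of every operation, without amortisation. At query times the graph has $\Theta(m)$ edges and $k$ roughly balanced clusters, its $(k+1)$-th eigenvalue is at least $\lambda=m^{-a}$, and the clusters have conductance a large polylogarithmic factor below $\lambda$. Between queries it is arbitrary.

For $a<1/3$, the number $k$ can be maintained with $O(1)$ update time and $O(1)$ query time. For $1/3<a<1$ and constant update time, the optimal query time is $(m/\lambda)^{1/2\pm o(1)}$. The query exponent therefore jumps from $0$ to $2/3$, and then rises towards $1$. The lower bound is unconditional. It allows constant error, update time $\log^{1-\Omega(1)}m$, and the promise that $k\in\{1,2\}$.

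## 1 Introduction

When a graph grows by edge insertions, its clusters can split and merge, and a clustering algorithm has to notice that their number has changed. Laenen & Sun (2024) gave a dynamic version of spectral clustering that does so cheaply. On a graph of $n$ vertices it spends amortised $O(1)$ time on an insertion, and it identifies the current number $k$ of clusters in amortised query time $o(n)$.

Their analysis requires the eigenvalue $\lambda_{k+1}$ of the normalised Laplacian to be $\Omega(1)$. Static spectral clustering only needs $\lambda_{k+1}$ to be large *relative to* the conductance of the clusters (Peng et al., 2017). This raises two questions. How small can the query time be when updates take constant time? And how small may $\lambda_{k+1}$ become before fast queries are impossible? We answer both for the task of counting balanced clusters.

**Theorem 1.1** (Informal statement of Theorem 5.3). *Fix $0<a<1$ and $c\ge 20$, and let $\lambda=m^{-a}$. Edges are inserted one at a time. Whenever a query is made, the graph has between $m/2$ and $m$ edges, satisfies $\lambda_{k+1}\ge\lambda$, and has $k$ clusters, each with conductance at most $\lambda/\log^c m$ and at least a $1/\log m$ fraction of the volume. The query must return $k$ with probability $2/3$. Measure time by the expected number of memory probes of each single operation.*

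- *If $a<1/3$, then update time $O(1)$ and query time $O(1)$ are achievable.*
- *If $a>1/3$, then update time $O(1)$ and query time $\widetilde O(\sqrt{m/\lambda})$ are achievable.*
- *If $a>1/3$, then update time $\log^{1-\Omega(1)}m$ forces query time $(m/\lambda)^{1/2-o(1)}$, even when $k\in\{1,2\}$.*

The threshold has a simple meaning. Computing $k$ from adjacency lists takes about $\sqrt{m/\lambda}$ probes, and the answer stays valid for about $\lambda m$ insertions. These quantities meet at $\lambda=m^{-1/3}$. Above that point, recomputation can be charged to the insertions. Below it, the theorem says that no way of organising memory improves polynomially on storing the adjacency lists and starting afresh at every query.

Our hard graphs have $n=\Theta(m)$ vertices. Letting $a$ approach $1$, we see that a relative gap alone does not allow query time $n^{1-\Omega(1)}$ with constant update time in this model.

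Our setting differs from that of Laenen and Sun. Our algorithm returns only the number of clusters, and it needs them to be balanced. Our lower bound uses a polynomially small $\lambda$, which the first item shows to be necessary, and its graphs are disconnected while they are being built. It does not cover update time amortised over the whole insertion sequence.

### 1.1 Overview of the Proof

The main work is the lower bound, which has two components.

The first is a simulation theorem. We build $N$ gadgets, each hiding one bit that says whether two given vertices are joined. An algorithm with sublogarithmic update time cannot afford to decode all these bits, but it could still maintain sketches that mix them. We prove that its output is nevertheless distributed as if it came from a random subcube that fixes only $o(N)$ of the bits.

The second is a family of graphs on which such subcubes are of no use. There are about $\lambda m$ hubs. Each has a few connections, and each connection is hidden among about $1/\lambda$ gadgets. A final batch of about $\lambda m$ insertions decides where the connections lead. Telling one cluster from two requires a cycle of connections, and finding one requires about $\sqrt{\lambda m}$ of them.

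We run slightly more than $\sqrt{\lambda m}$ independent final batches from the same memory state. This costs about $(\lambda m)^{3/2}$ insertions, which is affordable exactly when $\lambda<m^{-1/3}$. We then show that one small subcube cannot serve most of the batches. A subcube has no order of queries, so the usual birthday argument is unavailable, and we use a resampling argument instead.

### 1.2 Related work

The closest lower bound is due to Pătraşcu & Thorup (2011). They prove that incremental connectivity with worst-case update time $o(\log n/\log\log n)$ needs query time $n^{1-o(1)}$. Their range of update times is slightly larger than ours. However, their proof is for zero-error algorithms, uses many components, and relies on the effect of a single edge, so it does not apply under a clustering promise. We borrow their random forests, which go back to Fredman & Saks (1989), their Bloom filter of written cells, and their idea of running several batches from one memory state.

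Larsen et al. (2018) and Ko (2026a; 2026b) prove polylogarithmic bounds for Boolean problems at larger update times. Our simulation combines cell sampling (Panigrahy et al., 2010; Larsen, 2012) with the approximation of rectangles by nonnegative juntas (Göös et al., 2016). It also uses density-restoring partitions (Göös et al., 2017), and hypercontractivity for sparse parities as in Gavinsky et al. (2007). Encoding parities by double covers follows Miltersen et al. (1994).

For static graphs, birthday-type lower bounds are known for testing expansion and estimating $k$ (Goldreich & Ron, 2002; Chiplunkar et al., 2018; Kapralov et al., 2026). Recent time–space lower bounds cover random-walk algorithms for clustering (Shen et al., 2026) and dynamic connectivity in small workspace (Aryanfard et al., 2026). All of these prescribe how the graph is accessed. Ours lets the algorithm choose its own representation.

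Our upper bound assembles known tools. These are the similarity graph of a vertex sample (Czumaj et al., 2015), lazy recomputation (Gupta & Peng, 2013), and bidirectional PageRank estimation (Andersen et al., 2007; Lofgren et al., 2015; see also Cui et al., 2026).

## 2 Preliminaries

### 2.1 Notation

Graphs are undirected, and isolated vertices are ignored. For $S\subseteq V$, let $\mathrm{vol}(S)$ be the sum of the degrees in $S$, and let $\Phi(S)\triangleq|E(S,V\setminus S)|/\mathrm{vol}(S)$. The eigenvalues of the normalised Laplacian are $0=\lambda_1\le\lambda_2\le\cdots$.

Logarithms are binary, $\mathrm H$ denotes entropy, and $\widetilde O$ hides powers of $\log m$. We assume throughout that $m$ is large. "With high probability" means with probability $1-o(1)$. Besides Chernoff bounds, we use the following two results.

**Lemma 2.1** (Lee et al., 2014). *In any multigraph, the minimum of $\max_i\Phi(S_i)$ over $k$ disjoint non-empty vertex sets lies between $\lambda_k/2$ and $O(k^2)\sqrt{\lambda_k}$.*

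**Lemma 2.2** (Bonami, 1970). *For $\psi:\{\pm1\}^p\to\mathbb R$ and $0\le\varrho\le1$, the Fourier coefficients of $\psi$ satisfy $\sum_S\varrho^{|S|}\widehat\psi(S)^2\le(\mathbb E|\psi|^{1+\varrho})^{2/(1+\varrho)}$.*

### 2.2 Model for Dynamic Cluster Counting

Fix a constant $c\ge20$. The parameters $m$ and $\lambda$ are known to the algorithm.

**Definition 2.3.** A graph is *$k$-clustered* if it has between $m/2$ and $m$ edges, satisfies $\lambda_{k+1}\ge\lambda$, and has a partition $S_1,\dots,S_k$ with
$$\mathrm{vol}(S_i)\ge\frac{\mathrm{vol}(V)}{\log m}\qquad\text{and}\qquad\Phi(S_i)\le\frac{\lambda}{\log^c m}\qquad\text{for all }i.$$

By Lemma 2.1, a graph is $k$-clustered for at most one $k$.

Starting from the empty graph, at most $m$ edges of a simple graph on $[2m]$ are inserted. A query is *valid* if the current graph is $k$-clustered for some $k$, and it must then return $k$ with probability at least $2/3$. The sequence of operations is fixed in advance.

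Memory cells and their addresses have $C\log m$ bits, where $C$ is any sufficiently large constant, and all cells are initially zero. An operation pays for each cell it reads or writes. Computation within an operation and access to a random tape are free. An algorithm has *update time* $t_u$ and *query time* $t_q$ if, on every sequence, each insertion has expected cost at most $t_u$ and each valid query has expected cost at most $t_q$. Lower bounds in this model apply to the word RAM.

## 3 Counting Clusters by Lazy Re-estimation

We store the degrees, the adjacency arrays and an array of all edges. This costs $O(1)$ probes per insertion.

Let $\pi$ be the distribution proportional to the degrees, and let $W$ be the transition matrix of the lazy random walk. Define
$$\alpha\triangleq\frac{\lambda}{\log^7m},\qquad \mathrm{pr}_u(v)\triangleq\alpha\sum_{t\ge0}(1-\alpha)^tW^t(u,v),\qquad\kappa(u,v)\triangleq\frac{\mathrm{pr}_u(v)}{\pi(v)}.$$
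In this section $m^{-a}\le\lambda\le1$ for some constant $a<1$.

**Lemma 3.1.** *In any graph with at most $m$ edges, the cases $\kappa(u,v)\ge2/3$ and $\kappa(u,v)\le1/3$ can be distinguished with error $1/m$, using $\widetilde O(\sqrt{m/\lambda})$ probes in expectation.*

The procedure $\mathsf{Estimate}$ samples $\lceil\log^2m\rceil$ vertices from $\pi$. It joins two samples when the test of Lemma 3.1 reports a large value, and returns the number of connected components among the samples. It remains correct on a slightly outdated graph, which need not be clustered itself.

**Lemma 3.2.** *Let $G$ be $k$-clustered, and let $G'$ be obtained from $G$ by removing at most $s\triangleq\lfloor\lambda m/\log^{13}m\rfloor$ edges. Then $\mathsf{Estimate}$, run on $G'$, returns $k$ with high probability.*

**Theorem 3.3.** *There is an algorithm with $t_u=O(1)$ and $t_q=\widetilde O(\sqrt{m/\lambda})$. If $a<1/3$, there is one with $t_u=O(1)$ and $t_q=O(1)$.*

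*Proof.* For the first statement, run $\mathsf{Estimate}$ at each query.

For the second, run it after each insertion with probability $(\ln m)/s$, and store the result in a cell that the queries read. With probability at least $1-1/m$, one of the last $s$ insertions triggered a run, so Lemma 3.2 applies. The additional expected cost of an insertion is $\widetilde O(\sqrt{m/\lambda}/s)=\widetilde O((\lambda^3m)^{-1/2})=o(1)$. ∎

## 4 From Fast Updates to Small Subcubes

Fix constants $\varepsilon,\eta\in(0,1)$ and an algorithm with $t_u\le\log^{1-\eta}m$.

### 4.1 Construction of the Gadgets

Let
$$r\triangleq\lceil2\log m\rceil,\qquad B\triangleq\lceil\log^5m\rceil,\qquad h\triangleq\Big\lfloor\frac{\varepsilon\log m}{\log B}\Big\rfloor,\qquad q_\ell\triangleq\lceil m^\varepsilon\rceil B^\ell .$$
A *random signed tree* has its root on level $0$ and $q_\ell$ nodes on level $\ell$, for $1\le\ell\le h$. The nodes on level $h$ are called leaves. Each non-root node independently picks a uniform parent on the preceding level and a uniform sign. We write $x(u)$ for the product of the signs on the path from $u$ to the root.

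The *double cover* of the tree has two vertices $u^+,u^-$ for every node $u$. A node $u$ with parent $p$ and sign $s$ contributes the edges $\{u^+,p^s\}$ and $\{u^-,p^{-s}\}$.

A *gadget* between terminals $v\ne v'$ contains the double covers of $r$ such trees, with roots $\rho_1,\dots,\rho_r$. Its *link data* $\xi=(y_1,\dots,y_r,\beta)$ consist of one leaf from each tree and a sign. They specify the $2r+2$ *link edges*
$$\{v,\rho_1^+\},\quad\{v',\rho_1^-\},\qquad\{y_i^{\pm},\rho_{i+1}^{\pm}\}\ \ (i<r),\qquad\{y_r^{\beta},v\},\quad\{y_r^{-\beta},v'\}.$$
The *state* $z\in\{0,1\}$ of the gadget is defined by $(-1)^z=\beta\prod_ix(y_i)$.

Without its terminals, the gadget consists of two isomorphic trees of depth $O(\log^2m)$, which we call *wires*. One wire starts at $v$ and the other at $v'$. In state $0$ each wire returns to the terminal where it starts. In state $1$ both wires join $v$ to $v'$. All gadgets have the same number $m^{2\varepsilon\pm o(1)}$ of edges.

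### 4.2 The Simulation Theorem

Consider $N$ gadgets with at most $m$ edges in total. To *encode* $z\in\{0,1\}^N$, choose all trees and leaves independently at random, and choose the signs $\beta$ so that gadget $e$ has state $z_e$. The edges of the double covers are inserted first. *Epoch* $\ell$ inserts the edges contributed by level $\ell$ of all trees, and the epochs run in the order $h,h-1,\dots,1$.

Let $\tau\triangleq\log^{1-\eta/2}m$ and $\delta\triangleq\log^{-\eta/4}m$. A *reader* is a procedure that is given all link data and the random tape. It reads at most $Nr\tau$ cells of the memory left after the last epoch, and returns an answer $A$ from a set of size at most $2^N$.

**Theorem 4.1.** *For every reader there are weights $\omega(C,A)\ge0$, supported on subcubes $C\subseteq\{0,1\}^N$ that fix at most $\delta N$ coordinates, such that the following hold for every $z$:*

- *(S1) $\sum_{C\ni z}\omega(C,A)\le\mathbb P[\text{the reader returns }A\text{ on an encoding of }z]$ for every $A$.*
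- *(S2) $\sum_A\sum_{C\ni z}\omega(C,A)\ge1-o(1)$, uniformly in $z$ and in the reader.*

The proof is in Appendix B.

## 5 The Lower Bound

### 5.1 Construction of the Hard Graphs

Let $\lambda=m^{-a}$ with $1/3<a<1$. Choose $\varepsilon<1/10$ small enough that $a-2\varepsilon>(1-a)(1/2+5\varepsilon)$. From now on $n$ denotes the number of hubs, and we set
$$n\triangleq\lceil\lambda m\log^{12}m\rceil,\qquad P\triangleq\lceil n^{1+\varepsilon}\rceil,\qquad Q\triangleq\lfloor n^{1/2+3\varepsilon}\rfloor,$$
$$j\triangleq\lceil(\log\log m)^2\rceil,\qquad D\triangleq j^4,\qquad d\triangleq Dj,\qquad L\triangleq\Big\lfloor\frac{\varepsilon\log n}{\log(13d)}\Big\rfloor .$$

There are $n$ *hubs* and $P$ *ports*. Every hub owns $D$ *pointers*, and every pointer has $b$ *slots*, so there are $N\triangleq nDb$ slots. Here $b$ is the largest integer for which $N$ gadgets and $P$ further edges make at most $m$ edges. They then make at least $m/2$ edges, and
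$$b=m^{a-2\varepsilon\pm o(1)}\ge n^{1/2+5\varepsilon},\qquad QP\le N. \tag{1}$$
This is the only place where $a>1/3$ is used.

Let $\Gamma$ be a uniformly random map from slots to ports. Let $\varphi_1,\dots,\varphi_Q$ be independent uniformly random maps from ports to hubs, and write $\sigma\triangleq(\Gamma,\varphi_1,\dots,\varphi_Q)$.

For $z\in\{0,1\}^N$ and a *round* $i\in[Q]$, the graph $G_i(z)$ consists of

- a gadget in state $z_e$ between the owner of $e$ and the port $\Gamma(e)$, for every slot $e$;
- the edge $\{p,\varphi_i(p)\}$, for every port $p$.

The *head* of slot $e$ in round $i$ is the hub $\varphi_i(\Gamma(e))$.

Next we describe how $z$ is chosen. Each pointer draws a list of $j$ *entries*, which are independent uniform slots of that pointer. One entry of each list is made *active*, and $z$ equals $1$ exactly at the slots of the active entries.

The *list graph* $\Lambda_i$ has the hubs as vertices, and an arc from owner to head for each entry. Paths and cycles in $\Lambda_i$ ignore directions, and loops and parallel arcs count as cycles. A hub is *exceptional* in round $i$ if one of the following holds:

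- (E1) One of its entries has the same port as some other entry.
- (E2) The hub itself, or the head of one of its entries, has in-degree above $10d$.
- (E3) It lies on a cycle of length at most $L+1$ whose entries have distinct ports.

In the **null experiment**, each pointer tosses a fair coin for each of its first $j-1$ entries. It activates the first successful entry, or the last entry if there is no success.

In the **planted experiment for round $i$**, the hubs receive independent uniform colours from $\{\pm1\}$. Pointers of exceptional hubs toss coins as before. For all other pointers, an entry is successful if its head has the colour of its owner.

### 5.2 Properties of the Hard Graphs

The two experiments produce different numbers of clusters.

**Lemma 5.1.** *For every $i$, with high probability $G_i(z)$ is $1$-clustered in the null experiment, and $2$-clustered in the planted experiment for round $i$.*

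Nevertheless, small subcubes cannot give evidence for the null experiment.

**Lemma 5.2.** *For every $\sigma$, let $\omega_\sigma(C,A)\ge0$ be weights on subcubes $C$ that fix at most $\delta N$ coordinates and on answers $A\in\{0,1\}^Q$. Assume that $\sum_A\sum_{C\ni z}\omega_\sigma(C,A)\le1$ for all $z\in\{0,1\}^N$. Extend each experiment by drawing $(C,A)$ with probability $\omega_\sigma(C,A)\mathbf 1[z\in C]$. With the remaining probability, let $C$ be the whole cube and $A=0$. Then, for a uniformly random $i\in[Q]$,*
$$\mathbb P_{\mathrm{planted},\,i}[A_i=1]\ge\mathbb P_{\mathrm{null}}[A_i=1]-o(1).$$

Both lemmas are proved in Appendix C.

### 5.3 Main Theorem

**Theorem 5.3.** *Fix $a,\eta\in(0,1)$ and $c\ge20$, and let $\lambda=m^{-a}$. The following hold in the model of Section 2.2.*

1. *If $a<1/3$, there is an algorithm with $t_u=O(1)$ and $t_q=O(1)$.*
2. *There is an algorithm with $t_u=O(1)$ and $t_q=\widetilde O(m^{(1+a)/2})$.*
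3. *If $a>1/3$, every algorithm with $t_u\le\log^{1-\eta}m$ has $t_q\ge m^{(1+a)/2-o(1)}$. This holds even if queries are made only on $1$-clustered and $2$-clustered graphs with $\Theta(m)$ vertices.*

*Proof.* The first two statements follow from Theorem 3.3. For the third, suppose that $t_q\le N/(Q\log m)$.

For each $\sigma$ we define a reader, which keeps all simulated writes in its own workspace. It first simulates the insertion of the link edges. Then it does the following for every $i\in[Q]$, always starting from the state reached after the link edges:

- It simulates the $P$ insertions $\{p,\varphi_i(p)\}$.
- It simulates one query, which it stops after $N/Q$ probes.
- It sets $A_i=1$ if the query returned $1$, and $A_i=0$ otherwise.

By (1), for every $z$ the expected number of probes is at most
$$\big((2r+2)N+QP\big)t_u+N=o(Nr\tau).$$
If the reader would exceed $Nr\tau$ probes, it returns $A=0$. This has probability $o(1)$.

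By Lemma 5.1, the reader has $A_i=1$ with probability at least $2/3-o(1)$ in the null experiment. In the planted experiment for round $i$, this probability is at most $1/3+o(1)$.

Take the weights $\omega_\sigma$ from Theorem 4.1. By (S1) and (S2), both estimates also hold for the answer drawn from these weights. This contradicts Lemma 5.2. Hence
$$t_q>\frac{N}{Q\log m}\ge\frac{b\,n^{1/2-3\varepsilon}}{\log m}\ge m^{(1+a)/2-6\varepsilon},$$
and $\varepsilon$ can be arbitrarily small. ∎

## References

- Andersen, R., Chung, F., and Lang, K. Using PageRank to locally partition a graph. *Internet Mathematics*, 2007.
- Aryanfard, B., Henzinger, M., Kuszmaul, J., Nogler, J., and Vassilevska Williams, V. Connectivity in a new bounded-space dynamic model. arXiv:2611.08351, 2026.
- Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 1970.
- Chiplunkar, A., Kapralov, M., Khanna, S., Mousavifar, A., and Peres, Y. Testing graph clusterability: Algorithms and lower bounds. In *FOCS*, 2018.
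- Cui, G., Wei, Z., and Yang, M. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.
- Czumaj, A., Peng, P., and Sohler, C. Testing cluster structure of graphs. In *STOC*, 2015.
- Erdős, P. and Tetali, P. Representations of integers as the sum of $k$ terms. *Random Structures & Algorithms*, 1990.
- Fredman, M. and Saks, M. The cell probe complexity of dynamic data structures. In *STOC*, 1989.
- Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., and de Wolf, R. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In *STOC*, 2007.
- Goldreich, O. and Ron, D. Property testing in bounded degree graphs. *Algorithmica*, 2002.
- Göös, M., Lovett, S., Meka, R., Watson, T., and Zuckerman, D. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 2016.
- Göös, M., Pitassi, T., and Watson, T. Query-to-communication lifting for BPP. In *FOCS*, 2017.
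- Gupta, M. and Peng, R. Fully dynamic $(1+\epsilon)$-approximate matchings. In *FOCS*, 2013.
- Kapralov, M., Kochetkova, E., and Wrzos-Kaminska, W. Spectral clustering in birthday paradox time. arXiv:2601.05883, 2026.
- Ko, Y. K. An $\Omega((\log n/\log\log n)^2)$ cell-probe lower bound for dynamic Boolean data structures. arXiv:2603.25914, 2026a.
- Ko, Y. K. Unconditional Boolean dynamic lower bounds from disjointness. arXiv:2610.10904, 2026b.
- Laenen, S. and Sun, H. Dynamic spectral clustering with provable approximation guarantee. In *ICML*, 2024.
- Larsen, K. G. The cell probe complexity of dynamic range counting. In *STOC*, 2012.
- Larsen, K. G., Weinstein, O., and Yu, H. Crossing the logarithmic barrier for dynamic Boolean data structure lower bounds. In *STOC*, 2018.
- Lee, J. R., Oveis Gharan, S., and Trevisan, L. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 2014.
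- Lofgren, P., Banerjee, S., and Goel, A. Bidirectional PageRank estimation: From average-case to worst-case. In *WAW*, 2015.
- Miltersen, P. B., Subramanian, S., Vitter, J. S., and Tamassia, R. Complexity models for incremental computation. *Theoretical Computer Science*, 1994.
- Panigrahy, R., Talwar, K., and Wieder, U. Lower bounds on near neighbor search via metric expansion. In *FOCS*, 2010.
- Pătraşcu, M. and Thorup, M. Don't rush into a union: Take time to find your roots. In *STOC*, 2011.
- Peng, R., Sun, H., and Zanetti, L. Partitioning well-clustered graphs: Spectral clustering works! *SIAM Journal on Computing*, 2017.
- Shen, R., Zhu, X., Peng, P., and Huang, Z. Sublinear spectral clustering oracle with little memory. arXiv:2604.14981, 2026.

## A Omitted Details from Section 3

*Proof of Lemma 3.1.* We use the push procedure of Andersen et al. (2007) with threshold $\theta\triangleq\sqrt{\alpha/m}$. Start with $p=0$ and $\mathrm{res}=\mathbf 1_u$. While some $x$ has $\mathrm{res}(x)\ge\theta\deg(x)$, move an $\alpha$ fraction of $\mathrm{res}(x)$ to $p(x)$, and spread the rest by one lazy step. Every push removes at least $\alpha\theta$ residual mass, so the process ends. It preserves the identity
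$$\mathrm{pr}_u=p+\sum_x\mathrm{res}(x)\,\mathrm{pr}_x .$$

After its first push, $x$ always has $\mathrm{res}(x)\ge\theta\deg(x)/4$. The total residual mass is at most $1$, so the pushed vertices have volume at most $4/\theta$. Hence only $O(1/\theta)$ distinct cells are read.

By reversibility,
$$\kappa(u,v)=\frac{p(v)}{\pi(v)}+\mathbb E_{x\sim\mathrm{pr}_v}\Big[\frac{\mathrm{res}(x)}{\pi(x)}\Big].$$
The random quantity lies in $[0,2\theta m]$, so $O(\theta m\log m)$ samples suffice by the Chernoff bound. Each sample is a walk of expected length at most $1/\alpha$. The total expected cost is $\widetilde O(1/\theta+\theta m/\alpha)=\widetilde O(\sqrt{m/\lambda})$. ∎

*Proof of Lemma 3.2.* Primed symbols refer to $G'$. Let $\mu(u,v)\triangleq\pi(u)\mathrm{pr}_u(v)$, and define
$$K(u,v)\triangleq\sum_i\frac{\mathbf 1[u,v\in S_i]}{\pi(S_i)},\qquad K_t(u,v)\triangleq\frac{W^t(u,v)}{\pi(v)},\qquad\iota(u,v)\triangleq\pi(u)\pi(v)K(u,v).$$

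We first compare $\mu$ with $\iota$. Write $\phi\triangleq\lambda/\log^cm$. Under $\pi\times\pi$ we have
$$\mathbb E K^2=k,\qquad \mathbb EK_t^2=\operatorname{tr}W^{2t}\le k+2m\,e^{-\lambda t}.$$
A stationary walk leaves $S_i$ in a given step with probability at most $\pi(S_i)\phi/2$, so $\mathbb E[K_tK]\ge k(1-t\phi/2)$. Therefore $\mathbb E(K_t-K)^2\le kt\phi+1/m$ for all $t\ge t_0\triangleq\lceil3\ln m/\lambda\rceil$. Averaging over the geometric length $t$ and using $k\le\log m$ gives
$$d_{\mathrm{TV}}(\mu,\iota)\le\alpha t_0+\sqrt{k\phi/\alpha+1/m}=O(\log^{-6}m).$$

Next we compare $\mu$ with $\mu'$. We have $d_{\mathrm{TV}}(\pi,\pi')=O(s/m)$, which accounts for the trajectories that never move. A stationary trajectory that moves at least once, and uses only edges of $G'$, is at least as likely in $G'$ as in $G$. The trajectory in $G$ uses a removed edge with probability $O(s/(\alpha m))$. Hence there is $\zeta=O(\log^{-6}m)$ such that
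$$d_{\mathrm{TV}}(\mu',\iota)\le\zeta,\qquad d_{\mathrm{TV}}(\nu,\pi\times\pi)\le\zeta,\qquad\text{where }\nu\triangleq\pi'\times\pi'.$$

Note that $\kappa'=\mu'/\nu$. Let $E_1$ be the set of pairs in a common cluster with $\kappa'<2/3$. Since $K\ge1$ on $E_1$, we get
$$\tfrac23\nu(E_1)\ge\mu'(E_1)\ge\nu(E_1)-2\zeta,$$
so $\nu(E_1)\le6\zeta$. Let $E_0$ be the set of pairs in different clusters with $\kappa'>1/3$. Then $\nu(E_0)\le3\mu'(E_0)\le3\zeta$.

With high probability, none of the $O(\log^4m)$ sampled pairs lies in $E_0\cup E_1$, and all tests succeed. Every cluster is also sampled with high probability, because $\pi'(S_i)\ge1/(2\log m)$. The samples then form exactly $k$ cliques. ∎

## B Omitted Details from Section 4

### B.1 A Decomposition Lemma

In this subsection, expectations are over the uniform distribution. Let $f\ge0$ be a non-zero function on $\Omega^N$, and consider the distribution proportional to $f$. We call $f$ *$(J,\theta)$-spread* if, under this distribution,

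- the coordinates in $J$ are constant, and
- for every $I\subseteq[N]\setminus J$, the marginal on $I$ is pointwise at most $\theta^{|I|}$ times the uniform one.

**Lemma B.1.** *Let $\Omega_1,\Omega_2$ be finite, let $f:\Omega_1^N\to[0,1]$ and $g:\Omega_2^N\to[0,1]$, and let $0<\gamma\le1/2$. Then $f(x)g(\xi)=\sum_if_i(x)g_i(\xi)$, where $f_i$ is $(J_i,2^{r/(2\gamma)})$-spread, $g_i$ is $(J_i,2^r)$-spread, and*
$$\sum_i2^{(r/2-1)|J_i|}\,\mathbb Ef_i\;\mathbb Eg_i\le(\mathbb Ef)^{1-\gamma}(\mathbb Eg)^{1/2}.$$

*Proof.* Call the right-hand side $\Psi$. We use induction on $N$, and for fixed $N$ on the total size of the two supports. If either function is zero, take the empty sum. If both are spread with $J=\emptyset$, take a single term, which is allowed because $\mathbb Ef\,\mathbb Eg\le\Psi$.

Suppose that $f$ is not spread. Then there is an event $x_I=w$, with $I\ne\emptyset$, that has uniform probability $u$ and probability $p>2^{r|I|/(2\gamma)}u$ under $f$. Split $f=f'+f''$, where $f'$ is supported on this event and $f''$ on its complement. By induction, $f''g$ contributes at most $(1-p)^{1-\gamma}\Psi\le(1-p/2)\Psi$.

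For $f'g$, split $g$ according to the value of $\xi_I$, apply induction on the other $N-|I|$ coordinates, and add $I$ to all the sets $J_i$. The restriction of $f'$ has mean $p\,\mathbb Ef/u$, and the means of the restrictions of $g$ average to $\mathbb Eg$. By concavity, the contribution is at most
$$2^{(r/2-1)|I|}\,u\Big(\frac{p\,\mathbb Ef}{u}\Big)^{1-\gamma}(\mathbb Eg)^{1/2}=2^{(r/2-1)|I|}\Big(\frac up\Big)^{\gamma}p\,\Psi\le\frac p2\,\Psi .$$
The two contributions add up to at most $\Psi$. If $g$ is not spread, exchange the roles of $(f,\gamma)$ and $(g,1/2)$. ∎

### B.2 Proof of Theorem 4.1

Let $\delta_1\triangleq\log^{-\eta/3}m$ and $t\triangleq\lfloor\delta_1Nr\rfloor$.

**Step 1: choosing an epoch.** Choose $\ell\in\{2,\dots,h\}$ uniformly. There are $M\triangleq Nrq_\ell$ nodes on level $\ell$, and we write $x\in\{\pm1\}^M$ for their values $x(u)$.

Map all addresses independently and uniformly to $M\lceil\log^2m\rceil$ *buckets*. Let $\mathcal W$ be the set of cells written in epoch $\ell$. A bucket holds the cells of $\mathcal W$ mapped to it, with their contents at the end of that epoch. Let $F$ be the set of non-empty buckets if $|\mathcal W|\le M\tau$, and let $F=\bot$ otherwise. For fixed $\ell$ we have $\mathrm H(F)=O(M\tau\log\log m)$.

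The *environment* $\mathcal E$ consists of the random tape, $\ell$, the bucket map, and the choices of all nodes outside level $\ell$. Let $\mathcal G$ be the event that the following hold:

- (G1) $|\mathcal W|\le M\tau$, and every bucket holds at most $\log m$ cells.
- (G2) The epochs after epoch $\ell$ write at most $M/\log^3m$ cells.
- (G3) Every node on level $\ell$ is the ancestor of at most a $2/q_\ell$ fraction of the leaves of its tree.
- (G4) The realised $x$ satisfies $\mathbb P[x\mid\mathcal E,F]\le2^{-(1-\delta_1)M}$.

This event does not involve the link data, so its probability does not depend on $z$.

**Step 2: $\mathcal G$ holds with high probability.** Fix $\ell$. Epoch $\ell$ has $2M$ insertions, and the later epochs have at most $4M/B$. Markov's inequality gives (G2) and the first part of (G1). The second part follows by a union bound, since the mean load of a bucket is then at most $1$.

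By the Chernoff bound, every non-root node has at most $(1+1/(2h))B$ children with high probability. This gives (G3).

For (G4), order the nodes on level $\ell$, and let $\Pi_u$ be the parent and sign chosen by $u$. Let $\mathcal E_0$ be $\mathcal E$ without the levels $1,\dots,\ell-1$. Then $F$ is a function of $(\mathcal E_0,\Pi)$. The omitted levels are independent of $(\mathcal E_0,\Pi)$, and they make the values $x(p)$ on level $\ell-1$ independent uniform signs.

Condition on $(\mathcal E_0,F,\Pi_{<u})$. Let $\mu$ be the conditional law of $\Pi_u$, and let $\Delta_u\triangleq\log(2q_{\ell-1})-\mathrm H(\mu)$. Since $\mathrm H(\mu)\le1+(1-\max\mu)\log(2q_{\ell-1})$, we have
$$\max\mu\le\frac{1+\Delta_u}{\varepsilon\log m}.$$
Once $\mathcal E$ is also given, $x(u)$ has mean $\sum_p(\mu(p,+)-\mu(p,-))\,x(p)$. Over the omitted levels, the expected square of this mean is at most $\sum\mu^2\le\max\mu$.

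A sign with mean $\theta$ has entropy at least $1-\theta^2$. Moreover $x_{<u}$ is determined by $(\mathcal E,\Pi_{<u})$, and $\sum_u\mathbb E\Delta_u=\mathrm I(\Pi;F\mid\mathcal E_0)\le\mathrm H(F)$. The chain rule therefore gives
$$M-\mathrm H(x\mid\mathcal E,F)\le\frac{M+\mathrm H(F)}{\varepsilon\log m}=o(\delta_1M).$$
The left-hand side is the mean of $M+\log\mathbb P[x\mid\mathcal E,F]$. The negative part of this variable has mean at most $1$, because $y\log(1/y)\le1$ on $[0,1]$. Markov's inequality, applied to the positive part, gives (G4).

**Step 3: writing the reader as a sum of products.** A probe of the reader *opens* the bucket of its cell if that bucket is non-empty and the cell was not written after epoch $\ell$.

The run of the reader does not depend on $\ell$ or on the bucket map. A probed cell was last written in epoch $\ell$ with probability at most $1/(h-1)$. If $|\mathcal W|\le M\tau$, a probed cell outside $\mathcal W$ falls into a non-empty bucket with probability at most $1/\log m$. The expected number of buckets opened while $|\mathcal W|\le M\tau$ is therefore $O(Nr\tau/h)=o(t)$.

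Let $\mathcal S$ be the event that $\mathcal G$ holds and at most $t$ buckets are opened. We have shown that $\mathbb P[\mathcal S\mid z]=1-o(1)$ for every $z$.

Let $R$ be a uniformly random set of $\lfloor M/\log^4m\rfloor$ buckets, and let $\varpi_i$ be the probability that it contains $i$ given buckets. As $t\le|R|/2$, we have $\varpi_t\ge(\log m)^{-7t}$.

The *message* $\mathsf m$ lists the buckets of $R$ with their contents, and the cells written after epoch $\ell$ with their final contents. Given $R$, on $\mathcal G$ it takes at most $2^{O(M/\log^2m)}\le2^{\delta_1M}$ values. The environment determines the memory before epoch $\ell$. Hence $(\mathcal E,F,R,\mathsf m)$ and the link data $\xi$ determine the run of the reader until it opens a bucket outside $R$.

For fixed $(\mathcal E,F,R)$, define
$$f_{\mathsf m}(x)\triangleq2^{(1-\delta_1)M}\,\mathbb P[x,\mathsf m,\mathcal G\mid\mathcal E,F,R].$$
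Let $g_{\mathsf m,A}(\xi)\triangleq\varpi_t/\varpi_i$ if the reader opens exactly $i\le t$ buckets, all of them in $R$, and returns $A$. Otherwise let $g_{\mathsf m,A}(\xi)\triangleq0$. Both functions take values in $[0,1]$; for $f_{\mathsf m}$ this follows from (G4).

Given $\mathcal E$, the vector of states is a function $Z(x,\xi)$. If $\xi$ is uniform and independent of the trees, then $Z$ is uniform, and conditioning on $Z=z$ produces the encoding of $z$. Consequently
$$\mathbb P[\mathcal S,A\mid z]=\frac{2^{N}}{\varpi_t}\ \mathbb E_{\mathcal E,F,R}\Big[2^{\delta_1M}\sum_{\mathsf m}\mathbb E_{x,\xi}\big[f_{\mathsf m}(x)\,g_{\mathsf m,A}(\xi)\,\mathbf 1[Z(x,\xi)=z]\big]\Big],\tag{2}$$
where $x$ and $\xi$ are uniform in the inner expectation.

Group the coordinates of $x$ and $\xi$ by gadget, and apply Lemma B.1 with $\gamma\triangleq32/q_\ell$ to every product in (2).

**Step 4: each term is nearly uniform on a subcube.** Consider a term $f_ig_i$, and draw $x$ and $\xi$ independently in proportion to $f_i$ and $g_i$. The states in $J_i$ are constant, and so define a subcube $C_i$.

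Let $I\subseteq[N]\setminus J_i$ be non-empty, and let $p\triangleq r|I|$. The density $\psi$ of $x_I$ has mean $1$ and is at most $2^{pq_\ell/64}$. Lemma 2.2 with $\varrho=64/q_\ell$ gives
$$\sum_{|S|=p}\widehat\psi(S)^2\le\varrho^{-p}(\max\psi)^{2\varrho}\le(q_\ell/16)^p .$$

Given $\xi$, the sign $(-1)^{\sum_{e\in I}Z_e}$ equals $\pm\prod_{u\in S(\xi)}x(u)$. Here $S(\xi)$ consists of the level-$\ell$ ancestors of the $p$ leaves chosen in $I$. By spreadness and (G3), $S(\xi)$ takes each value with probability at most $2^p(2/q_\ell)^p$. Thus $\mathbb E\,\widehat\psi(S(\xi))^2\le4^{-p}$, and the parity of $Z_I$ has bias at most $2^{-r|I|}$.

These biases sum to at most $\varepsilon_0\triangleq(1+2^{-r})^N-1=O(1/m)$. By Fourier inversion,
$$2^N\,\mathbb E\big[f_i\,g_i\,\mathbf 1[Z=z]\big]=(1\pm\varepsilon_0)\,2^{|J_i|}\,\mathbb Ef_i\;\mathbb Eg_i\;\mathbf 1[z\in C_i].\tag{3}$$

**Step 5: terms that fix many gadgets are negligible.** The numbers $p_{\mathsf m}\triangleq2^{\delta_1M}\mathbb Ef_{\mathsf m}$ sum to at most $1$, and at most $2^{\delta_1M}$ of them are non-zero. By concavity,
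$$2^{\delta_1M}\sum_{\mathsf m}(\mathbb Ef_{\mathsf m})^{1-\gamma}=2^{\gamma\delta_1M}\sum_{\mathsf m}p_{\mathsf m}^{1-\gamma}\le2^{2\gamma\delta_1M}=2^{64\delta_1Nr}.$$
Now sum (2) over all answers. By Lemma B.1, the terms with $|J_i|>\delta N$ contribute at most
$$2^{2N}\,(\log m)^{7t}\;2^{64\delta_1Nr}\;2^{-(r/2-1)\delta N}.$$
This is $o(1)$, because $\delta r\to\infty$ and $\delta_1\log\log m=o(\delta)$.

Discard these terms. In every remaining term of (2), substitute the lower estimate from (3), and let $\omega(C,A)$ be the resulting coefficient of $\mathbf 1[z\in C]$. Then (S1) holds by construction. The total weight at $z$ is at least $\frac{1-\varepsilon_0}{1+\varepsilon_0}\big(\mathbb P[\mathcal S\mid z]-o(1)\big)$, which gives (S2). ∎

## C Omitted Details from Section 5

By Chernoff bounds, for a fixed round the following holds with high probability:
$$\text{every port receives at most }2N/P\text{ slots, and every hub receives at most }2P/n\text{ ports.}\tag{4}$$

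### C.1 Proof of Lemma 5.1

Fix the round. In the null experiment let $k=1$, and regard all hubs as one class. In the planted experiment let $k=2$, and let the classes be the colours. We may assume that each class has at least $0.4n$ hubs.

The *core* is the undirected multigraph formed by the active entries, with loops removed. We first analyse the core and then transfer the result to $G_i(z)$.

We use the following coupling. Order the entries. If the port of an entry is not used by an earlier entry, its *ideal head* is its true head. Otherwise its ideal head is a fresh uniform hub. The ideal heads are independent and uniform.

**Claim C.1.** *With high probability, at most $2^{-d/2}n$ hubs are exceptional, and $\Lambda_i$ has maximum degree at most $\log^3m$.*

*Proof.* The expected number of entries that share their port is at most $nd(nd/P+j/b)=n^{1-\varepsilon+o(1)}$. This accounts for (E1).

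Let $X_u$ be the ideal in-degree of $u$, which is binomial with mean $d$. If the true in-degree of $u$ exceeds $10d$, then either $X_u>10d$ or $u$ is the head of an entry that shares its port. Such a hub $u$ is responsible for at most $1+X_u$ hubs that satisfy (E2) but not (E1). Also,
$$\mathbb E\big[(1+X_u)\mathbf 1[X_u>10d]\big]\le2^{-10d}\,\mathbb E\,4^{X_u}\le2^{-d}.$$
So (E2) adds at most $2^{-d}n+n^{1-\varepsilon+o(1)}$ hubs in expectation.

A first-moment count of cycles shows that (E3) adds at most $\sum_{l\le L+1}(2d)^l\le n^{\varepsilon+o(1)}$ hubs in expectation. As $2^{-d}=n^{-o(1)}$, Markov's inequality gives the first statement.

For the second statement, call a slot or port *used* if some entry uses it. With high probability, each port has at most $\log m$ used slots and each hub has at most $\log m$ used ports, since these counts are binomial with means at most $1$ and $d$. A slot occurs in at most $j$ entries. So all degrees are at most $d+j\log^2m\le\log^3m$. ∎

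**Claim C.2.** *With high probability, every set $S$ of hubs that contains at most half of each class has at least $|S|$ core edges leaving it. In the planted experiment, at most $2^{-j/2}n$ core edges join the two classes.*

*Proof.* First let $|S|=y\le n/j^3$, and let $l\triangleq\lceil Dy/2\rceil$. Fix $l$ entries owned by $S$, and reveal their slots, ports and heads one at a time. Each entry repeats a slot, repeats a port, or has a fresh uniform head. So its head is in $S$ with conditional probability at most
$$\frac jb+\frac lP+\frac yn\le3\sqrt{y/n}.$$
There are at most $(2ej)^l$ choices of the $l$ entries, and $6ej\sqrt{y/n}\le(y/n)^{1/7}$. Hence some set of size $y$ spans $l$ entries with probability at most
$$(en/y)^y\,(y/n)^{Dy/14}\le j^{-3y}.$$
These probabilities sum to $o(1)$. So every such $S$ has at least $Dy/2$ active entries leaving it, whichever entries are active.

For larger sets, consider the *ideal core*. It is obtained by running the experiment with the ideal heads and with no hub treated as exceptional. Given the colours, its $Dn$ edges are independent. Each pointer leads to each hub of its own class with probability at least $1/n$.

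Let $S_1,S_2$ be disjoint subsets of one class with $|S_1|\ge n/(2j^3)$ and $|S_2|\ge n/5$. The expected number of ideal edges from $S_1$ to $S_2$ is at least $jn/10$. By a Chernoff bound and a union bound over at most $3^n$ pairs, this number is always at least $jn/20$.

Every $S$ as in the claim with $|S|>n/j^3$ contains such an $S_1$ and avoids such an $S_2$. The core and the ideal core differ only in the pointers of exceptional hubs, of which there are at most $D2^{-d/2}n$. So at least $n$ core edges leave $S$.

Finally, an ideal edge joins the two classes only if all $j$ entries of its list have the wrong colour. This has probability at most $0.6^j$. Since $D(0.6^j+2^{-d/2})=o(2^{-j/2})$, Markov's inequality completes the proof. ∎

Among any $k+1$ disjoint sets of hubs, one contains at most half of each class. By the two claims and Lemma 2.1, the core has $\lambda_{k+1}=\Omega(\log^{-6}m)$, and its minimum degree is at least $1$.

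Now partition $G\triangleq G_i(z)$ into *territories*. The territory of a hub $v$ consists of $v$, the ports mapped to $v$, and all wires that start at these vertices. It is connected and has radius $O(\log^2m)$. By (4) it contains $O(N/n)$ wires, so its volume is $O(m/n)$.

For a function $f$ on the vertices, let $\mathcal D_G(f)\triangleq\sum_{\{x,y\}\in E}(f(x)-f(y))^2$. Cauchy–Schwarz along paths inside the territories gives
$$\sum_x\deg(x)f(x)^2\le O(m/n)\Big(\sum_{\text{hubs }v}f(v)^2+\log^2m\cdot\mathcal D_G(f)\Big).$$
Each core edge corresponds to a path of length $O(\log^2m)$ in $G$, and each edge of $G$ lies on at most $\log^3m$ of these paths. Hence $\mathcal D_{\mathrm{core}}(f)\le O(\log^5m)\,\mathcal D_G(f)$.

On a subspace of codimension $k$ we have $\sum_vf(v)^2\le O(\log^6m)\,\mathcal D_{\mathrm{core}}(f)$. By the Courant–Fischer theorem,
$$\lambda_{k+1}(G)=\Omega\Big(\frac{n}{m\log^{11}m}\Big)\ge\lambda .$$
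This settles the null experiment.

In the planted experiment, give each territory the colour of its hub. The two wires of a gadget have equal volume, so the volumes of the territories depend only on $\sigma$. They are therefore independent of the colours. By Chebyshev's inequality, each colour has at least a third of the volume with high probability.

Each core edge between the classes yields two edges of $G$ between the colours, and there are no other such edges. Both sides thus have conductance $O(2^{-j/2}n/m)\le\lambda/\log^cm$. ∎

### C.2 Proof of Lemma 5.2

A hub is *touched* if one of its entries is a slot fixed by $C$. Let $T$ be the set of touched hubs. Call round $i$ *good* if no inactive entry lies on a cycle of $\Lambda_i$ formed by entries of touched, non-exceptional hubs.

The next three claims concern the null experiment, in which $i$ is independent of everything else. Together they show that a random round is good.

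**Claim C.3.** *With high probability $|T|\le\sqrt\delta\,n$.*

*Proof.* Given $C$ and the active entries, the inactive entries are uniform. The expected number of them that $C$ fixes is at most $j\delta N/b=\delta dn=o(\sqrt\delta\,n)$. It remains to bound the number $\mathrm{ones}(C)$ of slots fixed to $1$.

Let $\mu$ be the null law of $z$, which has one uniform $1$ in each pointer. Define $\mu'$ by letting each pointer, independently with probability $1/2$, also set a second independent uniform slot to $1$.

Suppose that $\mu(C)>0$, and consider a pointer in which $C$ fixes a fraction $y$ of the slots to $0$. Its factor in $\mu'(C)/\mu(C)$ is

- $1-y/2\ge e^{-2y}$, if it has no slot fixed to $1$;
- $3/2-y-1/(2b)\ge1.4\,e^{-2y}$, if it has one.

Hence $\mu'(C)\ge1.4^{\mathrm{ones}(C)}e^{-2\delta Dn}\mu(C)$. The assumption on the weights gives $\sum_{C,A}\omega_\sigma(C,A)\mu'(C)\le1$. Therefore $\mathbb P[\mathrm{ones}(C)\ge9\delta Dn]\le e^{-\delta Dn}$, and $9\delta D=o(\sqrt\delta)$. ∎

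For a set $T$ of hubs, a *$T$-path* is a path of exactly $L$ entries that have distinct ports and are all owned by $T$. Let $\mathrm{pk}_i(T)$ be the maximum number of vertex-disjoint $T$-paths in $\Lambda_i$.

**Claim C.4.** *With high probability, $\sum_i\mathrm{pk}_i(T)<n$ holds simultaneously for all $T$ with $|T|\le\sqrt\delta\,n$.*

*Proof.* We use the disjointness argument of Erdős & Tetali (1990). Fix $\Gamma$, the lists and $T$.

A potential $T$-path is specified by a round, the directions of its $L$ arcs, its $L+1$ hubs and its entries. At least $L/2$ of the hubs own an arc, and so lie in $T$. The path is present with probability $n^{-L}$. These probabilities add up to at most
$$Q\,2^L\,n^{L+1}\delta^{L/4}\,d^L\,n^{-L}=Qn\,(2d\,\delta^{1/4})^L\le1 .$$
The last inequality holds because $2d\,\delta^{1/4}=(\log m)^{-\Omega(1)}$ and $L=\Theta(\log m/\log\log\log m)$.

Paths that are vertex-disjoint, or belong to different rounds, depend on disjoint sets of values $\varphi_i(p)$. So the probability that $n$ such paths are present is at most $1/n!$. A union bound over the $2^n$ sets $T$ completes the proof. ∎

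Let $s_0\triangleq n^{1/2-2\varepsilon}$. Since $n/(s_0Q)=o(1)$, Claims C.3 and C.4 show that the touched set satisfies $\mathrm{pk}_i(T)\le s_0$ with high probability.

**Claim C.5.** *With high probability round $i$ is good.*

*Proof.* Let $u\triangleq(s_0+1)(L+1)(13d)^{L+1}\le n^{1/2-\varepsilon+o(1)}$. Let $\mathcal B$ be the event that, for every set $U$ of at most $u$ hubs, at most $bn^{-\varepsilon}$ slots have both owner and head in $U$. This event depends only on $(\sigma,i)$.

Fix a map $\varphi_i$ that satisfies (4). The count for a fixed $U$ is then binomial, with mean at most $2Dbu^2/n\le bn^{-2\varepsilon+o(1)}$. It exceeds $bn^{-\varepsilon}$ with probability at most $2^{-bn^{-\varepsilon}}$. By (1) and a union bound, $\mathcal B$ holds with high probability.

For a list position $x$ with owner $v$, let $\mathrm{Bad}_x$ be the event that

- $\mathcal B$ holds and $\mathrm{pk}_i(T)\le s_0$, and
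- $x$ is inactive and lies on a cycle formed by entries of touched, non-exceptional hubs.

It suffices to prove that $\sum_x\mathbb P[\mathrm{Bad}_x]=o(1)$.

If $x$ is inactive, resample its slot. This changes neither $z$ nor $C$, and it preserves the joint distribution. So we may bound the probability that $\mathrm{Bad}_x$ holds *after* resampling, conditioning on the configuration *before* it.

In the configuration before resampling, call a $T$-path *light* if all its hubs have in-degree at most $10d+1$. Let $U$ consist of all hubs on light $T$-paths, together with their neighbours in $\Lambda_i$. This set does not depend on $x$.

Suppose that $\mathrm{Bad}_x$ holds after resampling. By (E1)–(E3), the cycle has distinct ports, in-degrees at most $10d$, and length at least $L+2$. Deleting $v$ from it leaves a path with at least $L$ arcs, none of them owned by $v$.

Resampling changes only one arc of $v$, and possibly whether $v$ is touched. So this path was present before resampling, and both its ends lay on light $T$-paths. One end is the new head of $x$. The other is joined to $v$ by an entry different from $x$. Hence both $v$ and the new head of $x$ belong to $U$.

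The $T$-paths that avoid $v$ are the same in both configurations, so $\mathrm{pk}_i(T)\le s_0+1$ before resampling. Take a maximal family of disjoint light $T$-paths. Every hub of $U$ is reached from this family in at most $L+1$ steps, and each step leaves a hub of degree at most $12d$. Thus $|U|\le u$.

The new slot is uniform among $b$ slots, and each pointer has $j$ list positions. By the definition of $\mathcal B$,
$$\sum_x\mathbb P[\mathrm{Bad}_x]\le\frac jb\cdot bn^{-\varepsilon}=o(1).\qquad∎$$

Finally we compare the two experiments. Both give the same law to $\sigma$ and the lists. Fix these, together with $i$ and a pair $(C,A)$ with $A_i=1$. This also fixes the touched hubs and the exceptional hubs.

No entry of an untouched hub is fixed by $C$. So the event "$z\in C$ and round $i$ is good" depends only on which positions are active in the lists of the touched hubs. Fix a choice of these positions for which the event holds. We show that this choice is at least as likely in the planted experiment as in the null experiment.

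Exceptional hubs behave identically in the two experiments, and independently of the colours. Consider a pointer of a touched, non-exceptional hub, whose active position is $l$.

- In the null experiment, this position prescribes the outcomes of $\min\{l,j-1\}$ fair coins.
- In the planted experiment, it prescribes the same number of linear equations over $\mathbb F_2$ on the colours. The first $l-1$ entries must join different colours, and entry $l$ must join equal colours if $l<j$.

Only inactive entries demand different colours. Since the round is good, none of them lies on a cycle of constrained entries, so the whole system of equations is consistent. A consistent system of $y$ linear equations holds with probability at least $2^{-y}$, which is exactly the probability of the corresponding coin tosses.

Sum over the choices of positions, and over the pairs $(C,A)$ with weights $\omega_\sigma(C,A)$. Then average over $\sigma$, the lists and $i$. By Claim C.5,
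$$\mathbb P_{\mathrm{planted},\,i}[A_i=1]\ \ge\ \mathbb P_{\mathrm{null}}[A_i=1\text{ and round }i\text{ is good}]\ \ge\ \mathbb P_{\mathrm{null}}[A_i=1]-o(1).\qquad∎$$
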